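# Optimization Along Degenerate Equilibria: A Mean Value Approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimization with uncontrollable variables, degenerate saddle point, envelope formula, Morse–Sard theorem.

**Abstract**

Let $J(x,y)$ be a $C^1$ functional on a product of Hilbert spaces, the second separable, and let $q(x)$ be a critical point of $J(x,\cdot)$. We prove a mean value inequality for $G(x)=J(x,q(x))$ when $G$ is continuous and each $q(x)$ is admissible. No regularity of $q$ is required. Admissible points include local max-min points of finite index with a continuous trough selection, and critical points with a Fredholm Hessian of nullity $m$ near which $J(x,\cdot)$ is $C^2$ and, if $m\ge3$, $C^{m-1,1}$. For $y\in\mathbb R^m$, $m\ge 2$, smoothness $C^{m-1,1}$ in $y$ suffices, while $C^{m-1,\alpha}$ with $\alpha<1$ does not, even for continuous $q$. We use the inequality to correct and strengthen the descent and convergence theorems of Zhou's min-equilibrium method.

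## 1 Introduction

Excited states in optics and chemistry are saddle points of an energy. At a bifurcation, or under a continuous symmetry, they are often degenerate. Zhou [23] proposed using saddle points in decision making. Let $X$ be a Hilbert space of controllable variables, $Y$ a separable Hilbert space of uncontrollable variables, and $J\in C^1(X\times Y,\mathbb R)$. The problem is the following.

(1.1) Minimize $G(x)=J(x,q(x))$ locally on an open set $U\subset X$, where $q(x)$ is a chosen solution of $J'_y(x,y)=0$.

Such a map $q$ is a *$y$-equilibrium selection*. The min-equilibrium method moves $x$ along $-g(x)$, where
$$g(x)=J'_x(x,q(x)).$$
For continuous $q$, Theorems 2.1 and 2.2 of [23] assert that $-g$ is a descent direction and that local minima of $G$ give critical points of $J$. The main convergence result, Theorem 4.3, asserts that the iterates approach the critical set. It assumes the Palais–Smale condition and an initial guess in a trap whose critical points all lie at the lowest level.

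All three results depend on absorbing a remainder $o(\|x-x_0\|+\|q(x)-q(x_0)\|)$ into a term of order $\|x-x_0\|$. This is justified if $q$ is Lipschitz. At a degenerate equilibrium $q$ need not be: $J=xy-y^4/4$ gives $q(x)=x^{1/3}$. We shall see that the three assertions are false for general continuous selections. Two questions arise.

(a) For which equilibria is $g$ the gradient of $G$?

(b) How much regularity of $q$ does the algorithm need?

We introduce *admissible* equilibria (Definition 2.2). They comprise local max-min points, for which $C^1$ smoothness suffices, and critical points in a finite-dimensional or Fredholm setting with smoothness in $y$ matched to the dimension or nullity. Our main result, Theorem 3.2, states that if each $q(x)$ is admissible and $G$ is continuous, then
$$G(b)-G(a)\le \sup_{x\in[a,b]}\langle g(x),b-a\rangle\qquad\text{for every segment }[a,b]\subset U. \tag{1.2}$$
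Admissibility is checked separately at each $x$. No uniformity in $x$ and no mixed derivative is needed, and $q$ need not even be measurable.

If $g$ is also continuous, (1.2) gives $\nabla G=g$. Under the Palais–Smale condition, iterates that stay in a closed subset of $U$ and have bounded values then approach the critical set, without a trap. They converge to one point under a Łojasiewicz inequality.

The envelope theorems of Danskin [7] and Milgrom–Segal [15] treat optimal values and minimax values over fixed sets. Branches of general critical points are treated in [2,6] under Morse–Bott or Morse conditions. The local minimax method [13,14] allows a merely continuous selection, but the selected points are local extrema of the inner problem. To our knowledge, (1.2) is new for degenerate saddle points under pointwise hypotheses.

When $J$ does not depend on $x$, (1.2) amounts to saying that the admissible critical values contain no interval. The closest results are therefore the Morse–Sard theorems of Bates [5] for $C^{m-1,1}$ functions, of Azagra–Ferrera–Gómez-Gil [4] for functions with pointwise expansions, and of Smale [19] and Pohožaev [17] in the Fredholm setting. These concern one function. We need a version for an uncountable family, Theorem 3.1. Its proof combines Yomdin's idea of polynomial approximation [22] with a decomposition theorem of Kurdyka [12].

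Admissible equilibria are discussed in Section 2, and (1.2) is proved in Section 3. Section 4 treats the algorithm. Section 5 shows that the order $C^{m-1,1}$ is sharp.

## 2 Admissible Equilibria

We write $\Pi_V$ for the orthogonal projection onto a closed subspace $V$.

DEFINITION 2.1. *A function $f$ defined near $\bar u\in\mathbb R^m$ is* $m$-critical *at $\bar u$ if $f$ is differentiable at $\bar u$, $\nabla f(\bar u)=0$ and, when $m\ge2$,*
$$f(u)=P(u)+O(|u-\bar u|^m)$$
*for a polynomial $P$ of degree less than $m$.*

In the latter case $P(\bar u)=f(\bar u)$ and $\nabla P(\bar u)=0$. For $m\ge2$, a $C^{m-1,1}$ function is $m$-critical at each of its critical points.

DEFINITION 2.2. *A critical point $\bar y$ of $f\in C^1(Y,\mathbb R)$ is* admissible *if one of the following holds.*

**(A1)** *There are a finite-dimensional subspace $V\subset Y$ and continuous maps $\sigma$ and $\psi$ from a neighborhood of $0$ in $V^\perp$ to $\mathbb R$ and $V$, with $\sigma(0)\ne0$ and $\psi(0)=0$, such that*
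$$f(\bar y+\sigma(w)w+\psi(w))\le f(\bar y)\le f(\bar y+v) \tag{2.1}$$
*for all small $w\in V^\perp$ and $v\in V$.*

**(A2)** *The function $f$ is $C^2$ near $\bar y$, the operator $f''(\bar y)$ is Fredholm with kernel of dimension $m$, and, if $m\ge3$, $f$ is $C^{m-1,1}$ near $\bar y$.*

**(A3)** *$\dim Y=m<\infty$ and $f$ is $m$-critical at $\bar y$.*

*A $y$-equilibrium selection $q$ is* admissible *if $q(x)$ is an admissible critical point of $J(x,\cdot)$ for all but countably many $x\in U$.*

The alternative that holds, and all its data, may vary arbitrarily with $x$. A local maximum satisfies (A1) with $V=\{0\}$. If $\dim Y=1$, every selection is admissible.

Condition (A1) is modeled on the equilibria computed in [13,23]. Fix $y^0\in Y$ and a finite-dimensional subspace $L$. Let $S_{L^\perp}$ be the unit sphere of $L^\perp$, and put $[L,v]=L+\mathbb Rv$. A *trough selection* assigns to $v\in S_{L^\perp}$ a local minimum point $p(v)$ of $f(y^0+\cdot)$ on $[L,v]$.

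LEMMA 2.1. *Let $p$ be a trough selection defined and continuous near $v^*\in S_{L^\perp}$, with $p(v^*)\notin L$. If $v^*$ is a local maximum point of $f(y^0+p(\cdot))$, then $\bar y=y^0+p(v^*)$ satisfies (A1) with $V=[L,v^*]$.*

*Proof.* For small $w\in V^\perp$ put $v(w)=(v^*+w)/\|v^*+w\|$. Then
$$p(v(w))\in\sigma(w)(v^*+w)+L,\qquad \sigma(w)=\langle p(v(w)),v^*\rangle .$$
The function $\sigma$ is continuous, and $\sigma(0)\neq0$ because $p(v^*)\notin L$. With $\psi(w)=\Pi_V(p(v(w))-p(v^*))$ we have $y^0+p(v(w))=\bar y+\sigma(w)w+\psi(w)$. The two inequalities in (2.1) are now the extremal properties of $v^*$ and $p(v^*)$. ∎

Thus the equilibria of every riskiness level in [23] are admissible for $J\in C^1$, provided their trough selections are locally continuous and avoid $L$. We use (A1) through the following linking property.

LEMMA 2.2. *Let $\bar y$ satisfy (A1). Let $y_j\to\bar y$, and let $V_j$ be finite-dimensional subspaces with $\|\Pi_{V_j}-\Pi_V\|\to0$. For large $j$ there are $z_j\in y_j+V_j$ with $f(z_j)\le f(\bar y)$ and $z_j\to\bar y$.*

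*Proof.* For large $j$, $V_j$ is the graph of a linear map $A_j:V\to V^\perp$, and $\|A_j\|\to0$. Hence
$$y_j+V_j=\{\bar y+v+b_j+A_jv:\ v\in V\}$$
with $b_j\in V^\perp$ and $b_j\to0$. Choose a closed ball $B$ about $0$ in $V^\perp$ on which $\sigma,\psi$ are continuous, the first inequality in (2.1) holds, $|\sigma|\ge\sigma_0>0$ and $\|\psi\|\le1$. The continuous map
$$w\mapsto (b_j+A_j\psi(w))/\sigma(w),\qquad w\in B,$$
takes values in the finite-dimensional space $F_j=\mathbb Rb_j+A_jV$. Its norm is at most $(\|b_j\|+\|A_j\|)/\sigma_0$. For large $j$, Brouwer's theorem gives a fixed point $w_j\in B\cap F_j$, and $w_j\to0$. Take $z_j=\bar y+\sigma(w_j)w_j+\psi(w_j)$. ∎

## 3 Critical Value Analysis of Equilibrium Selections

Write $\|\cdot\|_Q$ for the supremum norm on a closed cube $Q\subset\mathbb R^m$. Measure means Lebesgue outer measure.

We use semialgebraic choice and $C^1$ cell decomposition [8]. We also use Kurdyka's theorem [12]: *a bounded semialgebraic set is a finite union of subsets, in each of which any two points can be joined by a path of length at most a constant times their distance.*

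LEMMA 3.1. *For $m\ge2$ there are $N,\Lambda\ge1$, depending only on $m$, with the following property. Let $P_i$, $i\in I$, be polynomials on $\mathbb R^m$ of degree less than $m$ with $\sup_i\|P_i\|_Q<\infty$, and let $u_i\in Q$ satisfy $\nabla P_i(u_i)=0$. Then $I$ splits into at most $N$ classes, in each of which*
$$|P_i(u_i)-P_j(u_j)|\le\Lambda\|P_i-P_j\|_Q .$$

*Proof.* By scaling, assume $Q=[0,1]^m$ and $\|P_i\|_Q\le1$. The set
$$\Sigma=\{(P,P(u)):\ \deg P<m,\ \|P\|_Q\le1,\ u\in Q,\ \nabla P(u)=0\}$$
is semialgebraic. Its fiber over each $P$ is finite, since a polynomial has finitely many critical values. So $\Sigma$ is a finite union of graphs of semialgebraic functions $v:D\to\mathbb R$.

For each graph choose a semialgebraic map $u:D\to Q$ with $\nabla P(u(P))=0$ and $P(u(P))=v(P)$. After subdivision, $D$ is a $C^1$ submanifold on which $u$ is $C^1$. Along a Lipschitz path $P_s$ in $D$, the map $s\mapsto u(P_s)$ is Lipschitz, and for almost every $s$
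$$\Big|\frac{d}{ds}v(P_s)\Big|=|\dot P_s(u(P_s))|\le\|\dot P_s\|_Q .$$
Hence $v$ is Lipschitz on each piece of Kurdyka's decomposition of $D$. Classify $i$ by a piece whose graph contains $(P_i,P_i(u_i))$. ∎

The next result is a Morse–Sard theorem for a family of functions that varies more slowly than its selected critical values.

THEOREM 3.1. *For each $m\ge1$ there is $\eta_m\in(0,\frac12]$ with the following property. Let $f_i$, $i\in I$, be functions on an open ball $B\subset\mathbb R^m$. Suppose $f_i$ is $m$-critical at $u_i\in B$, put $c_i=f_i(u_i)$, and assume*
$$\sup_B|f_i-f_j|\le\eta_m|c_i-c_j|\qquad\forall\, i,j\in I. \tag{3.1}$$
*Then $\{c_i:i\in I\}$ is a null set.*

*Proof.* Since $\eta_m\le\frac12$, (3.1) gives
$$|c_i-c_j|\le2|f_i(u_j)-c_i|. \tag{3.2}$$

Let $m=1$ and $\eta_1=\frac12$. Given $\varepsilon>0$, let $I_n$ consist of the $i$ with $|f_i(u)-c_i|\le\varepsilon|u-u_i|$ whenever $u\in B$ and $|u-u_i|\le1/n$. Divide $B$ into intervals of length at most $1/n$. By (3.2), $\{c_i:i\in I_n\}$ has measure at most $2\varepsilon|B|$. The sets $I_n$ increase to $I$, and Lebesgue outer measure is continuous along increasing unions. The assertion follows.

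Let $m\ge2$. By equivalence of norms and scaling, there is $\mu\ge1$ such that
$$r\|\nabla P\|_Q+r^2\|\nabla^2P\|_Q\le\mu\|P\|_Q \tag{3.3}$$
for all cubes $Q$ of side $r$ and all $P$ of degree less than $m$. Set
$$\eta=\eta_m=\min\{1/(2\Lambda),\ 1/(8\mu\sqrt m)\}.$$
Let $P_i$ be the polynomial of Definition 2.1 for $f_i$. Splitting $I$ into countably many parts, we may assume that one integer $M$ bounds the coefficients of all $P_i$ and that
$$u\in B\quad\text{and}\quad|f_i(u)-P_i(u)|\le M|u-u_i|^m\qquad\text{whenever }|u-u_i|\le1/M .$$
Below, $C$ denotes constants depending only on $m$ and $M$. For a cube $Q$ of side $r\le1/(M\sqrt m)$ put $I_Q=\{i:u_i\in Q\}$. By (3.1),
$$\|P_i-P_j\|_Q\le Cr^m+\eta|c_i-c_j|\qquad\forall\, i,j\in I_Q. \tag{3.4}$$

*Step 1: null sets of points give null sets of values.* Apply Lemma 3.1 to $I_Q$. Since $\Lambda\eta\le\frac12$, (3.4) gives $|c_i-c_j|\le Cr^m$ in each class. Thus $\{c_i:i\in I_Q\}$ has measure at most $C|Q|$. Covering by small cubes shows that $\{c_i:u_i\in Z\}$ is null for every null set $Z\subset\mathbb R^m$.

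*Step 2: reduction to constant polynomials.* Let $Q(u,r)$ be the cube with center $u$ and side $r$. Call $u\in A$ a *thick point* of a set $A$ if, for each $\varepsilon>0$ and all small $r$, the set $A\cap Q(u,r)$ is $\varepsilon r$-dense in $Q(u,r)$. By the Lebesgue density theorem for $\bar A$, all points of $A$ outside a null set are thick.

Let $u_i$ be a thick point of $\{u_j:j\in I\}$. Put $Q=Q(u_i,r)$ and $\omega=\|P_i-c_i\|_Q$. For $j\in I_Q$ we have $|c_j-c_i|\le\|P_j-P_i\|_Q+\omega$. By (3.4), $|c_j-c_i|\le Cr^m+2\omega$. Since $\nabla P_j(u_j)=0$, (3.3) and (3.4) give
$$r|\nabla P_i(u_j)|\le\mu\|P_i-P_j\|_Q\le Cr^m+2\mu\eta\omega .$$
For small $r$ these points $u_j$ are $\eta r$-dense in $Q$. Also $r^2\|\nabla^2P_i\|_Q\le\mu\omega$. Therefore
$$\omega\le\sqrt m\,r\|\nabla P_i\|_Q\le Cr^m+3\sqrt m\,\mu\eta\omega\le Cr^m+\tfrac38\omega .$$
So $\omega=O(r^m)$ as $r\to0$, which forces $P_i\equiv c_i$. By Step 1, it remains to treat $I_1=\{i:P_i\equiv c_i\}$.

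*Step 3: constant polynomials.* By (3.2),
$$|c_i-c_j|\le2M|u_i-u_j|^m\qquad\text{for } i,j\in I_1,\ |u_i-u_j|\le1/M.$$
Fix an integer $k$ and a thick point $u_i$ of $A_1=\{u_j:j\in I_1\}$, with $i\in I_1$. For small $r$, each point of $A_1\cap Q(u_i,r)$ is joined to $u_i$ by a chain of $k$ steps in $A_1$, each of length at most $(\sqrt m+2)r/k$. Thus the values $c_j$ with $j\in I_1\cap I_{Q(u_i,r)}$ lie in an interval of length $Ck^{1-m}r^m$.

By Vitali's covering theorem, disjoint cubes of this kind, contained in $B$, cover $A_1$ up to a null set. Together with Step 1, this bounds the measure of $\{c_j:j\in I_1\}$ by $Ck^{1-m}|B|$. Let $k\to\infty$. ∎

We now prove the main result. The first step adapts the level-crossing argument of Zygmund's monotonicity theorem [18].

THEOREM 3.2. *Let $J\in C^1(X\times Y,\mathbb R)$ with $Y$ separable, and let $q$ be an admissible $y$-equilibrium selection on $U$. If $G$ is continuous, then (1.2) holds.*

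*Proof.* Put $x_t=a+t(b-a)$, $y_t=q(x_t)$ and $\beta=\sup_{0\le t\le1}\langle g(x_t),b-a\rangle$. Suppose (1.2) fails. Then $a\neq b$, $\beta$ is finite, and the continuous function $E(t)=G(x_t)-\beta t$ satisfies $E(1)-E(0)=2\kappa>0$.

*Step 1: first passage times.* Let $\phi(t)=E(t)-\kappa t$. Let $T$ be the set of first times at which $\phi$ reaches the levels in $[\phi(0),\phi(1)]$. By the intermediate value theorem, $\phi$ is strictly increasing on $T$. Hence
$$E(t)-E(s)\ge\max\{\phi(t)-\phi(s),\ \kappa(t-s)\}\qquad\text{for } s<t\text{ in }T. \tag{3.5}$$
So a 1-Lipschitz function maps $E(T)$ onto an interval of length $\kappa$. We obtain a contradiction by showing that $E(T)$ is null. The countably many $t$ with $y_t$ not admissible may be ignored.

*Step 2: localization.* Given $t_0\in T$, put
$$\beta_0=\langle g(x_{t_0}),b-a\rangle,\qquad f_t(y)=J(x_t,y)-\beta_0t,\qquad c_t=f_t(y_t).$$
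Since $\beta_0\le\beta$, (3.5) gives
$$c_t-c_s\ge E(t)-E(s)\ge\kappa(t-s)\qquad\text{for } s<t\text{ in }T. \tag{3.6}$$
The derivative $\partial_tf_t(y)$ is continuous in $(t,y)$ and vanishes at $(t_0,y_{t_0})$. So for each $\eta>0$ there is $\delta>0$ such that
$$|f_t(y)-f_s(y)|\le\eta\kappa|t-s|\le\eta|c_t-c_s| \tag{3.7}$$
for $s,t\in T\cap(t_0-\delta,t_0+\delta)$ and $\|y-y_{t_0}\|<\delta$.

For $T'\subset T$ write
$$T'_\varepsilon=\{t\in T':|t-t_0|+\|y_t-y_{t_0}\|<\varepsilon\}.$$
To prove that $E(T')$ is null, it suffices to find for each $t_0\in T'$ an $\varepsilon>0$ such that $\{c_t:t\in T'_\varepsilon\}$ is null. Indeed, $E(T'_\varepsilon)$ is then null by (3.6). Countably many such sets cover $T'$, because $\mathbb R\times Y$ is separable.

*Step 3: points satisfying (A3).* Let $T'$ be the set of these $t\in T$. Take $\eta=\eta_m$ in (3.7) and $\varepsilon=\delta$. Theorem 3.1 applies to $\{f_t:t\in T'_\varepsilon\}$ on the ball $\|y-y_{t_0}\|<\delta$. By Step 2, $E(T')$ is null.

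*Step 4: points satisfying (A1).* We show that there are only countably many such $t\in T$. Otherwise, for some $n$, there is an uncountable set $T'$ of them with subspaces $V_t$ for which the second inequality in (2.1) holds whenever $\|v\|\le1/n$.

The map $\xi(t)=(y_t,\Pi_{V_t})$ on $T'$ takes values in a separable metric space, since the finite-rank operators on $Y$ are norm separable. Let $\{O_k\}$ be a countable base of this space. Each set $\xi^{-1}(O_k)\subset\mathbb R$ has only countably many points isolated from the right. Choose $t_0\in T'$ outside all these countable sets. Then there are $t_j\in T'$ with $t_j>t_0$, $t_j\to t_0$ and $\xi(t_j)\to\xi(t_0)$.

Lemma 2.2 gives $z_j\in y_{t_j}+V_{t_j}$ with $z_j\to y_{t_0}$ and $f_{t_0}(z_j)\le c_{t_0}$. For large $j$ we have $\|z_j-y_{t_j}\|\le1/n$. By (3.7) with $\eta=\frac12$,
$$c_{t_j}\le f_{t_j}(z_j)\le c_{t_0}+\tfrac12(c_{t_j}-c_{t_0}).$$
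This contradicts $c_{t_j}>c_{t_0}$.

*Step 5: points satisfying (A2).* Put $H_t=J''_{yy}(x_t,y_t)$. These $t\in T$ are covered by countably many sets $T'$, each having integers $m,n,l$ such that for all $t\in T'$:

- $\dim\ker H_t=m$, and $\|H_tw\|\ge\|w\|/n$ for $w\perp\ker H_t$;
- $J(x_t,\cdot)$ is $C^2$ on $\|y-y_t\|<1/l$, and $\|J''_{yy}(x_t,y)-H_t\|\le1/(16n)$ there.

Fix such a set $T'$ and $t_0\in T'$. Translate so that $y_{t_0}=0$, and write $H=H_{t_0}$. Take $\eta=\eta_m$ in (3.7), where $\eta_0=\frac12$. Choose $\rho>0$ with $3\rho<\min\{\delta,1/l\}$. Let $\varepsilon\le\rho/4$ and $t\in T'_\varepsilon$.

For $\|h\|=\rho$, Taylor's formula gives
$$|f_t(h)+f_t(-h)-2f_t(0)-\langle H_th,h\rangle|\le\rho^2/(16n).$$
Compare this with the same estimate at $t_0$ and use (3.7). Since $H_t-H$ is self-adjoint, we get $\|H_t-H\|\le1/(8n)+4\eta\kappa\varepsilon/\rho^2$. For small $\varepsilon$, therefore,
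$$\|f_t''(y)-H\|\le1/(4n)\qquad\text{for } t\in T'_\varepsilon,\ \|y\|<2\rho. \tag{3.8}$$

We can now make one Lyapunov–Schmidt reduction for all these $t$. Let $Y=Y^0\oplus Y^+\oplus Y^-$ be the spectral decomposition of $H$, and put $W=Y^+\oplus Y^-$. The inverse $H^{-1}$ of $H$ on $W$ has norm at most $n$. For $u\in Y^0$ with $\|u\|<\rho$, consider
$$\Phi(w)=-H^{-1}\Pi_W\big(\nabla f_t(u+w)-H(u+w)\big),\qquad w\in W,\ \|w\|\le\rho.$$
By (3.8), $\Phi$ is $\frac14$-Lipschitz. Since $\nabla f_t(y_t)=0$,
$$\|\Phi(w)-\Pi_Wy_t\|\le\tfrac14\|u+w-y_t\|<\rho/2 .$$
Hence $\Phi$ has a unique fixed point $w_t(u)$, and $\|w_t(u)\|<\rho$. It is the solution of $\Pi_W\nabla f_t(u+w)=0$. For $u_t=\Pi_{Y^0}y_t$, uniqueness gives $u_t+w_t(u_t)=y_t$.

Put $\tilde f_t(u)=f_t(u+w_t(u))$, so that $\tilde f_t(u_t)=c_t$. By the implicit function theorem $w_t$ is $C^1$, and it is $C^{m-2,1}$ near $u_t$ if $m\ge3$. Moreover,
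$$\nabla\tilde f_t(u)=\Pi_{Y^0}\nabla f_t(u+w_t(u)).$$
Thus $\tilde f_t$ is $C^2$, and is $C^{m-1,1}$ near $u_t$ if $m\ge3$. In particular it is $m$-critical at $u_t$.

For $s,t\in T'_\varepsilon$ let $z=u+\Pi_{Y^+}w_s(u)+\Pi_{Y^-}w_t(u)$. Then $\|z\|<2\rho$. On that ball, (3.8) shows that $f_s$ is concave along $Y^-$ and $f_t$ is convex along $Y^+$. Hence $f_s(z)\le\tilde f_s(u)$ and $f_t(z)\ge\tilde f_t(u)$. By (3.7),
$$\tilde f_t(u)-\tilde f_s(u)\le f_t(z)-f_s(z)\le\eta_m|c_t-c_s| .$$
Exchanging $s$ and $t$ gives (3.1) for the family $\{\tilde f_t\}$. If $m=0$, this forces all $c_t$ to coincide. If $m\ge1$, Theorem 3.1 shows that they form a null set. By Step 2, $E(T')$ is null.

Steps 3–5 show that $E(T)$ is null, contradicting Step 1. ∎

This yields a corrected form of [23, Theorems 2.1 and 2.2].

THEOREM 3.3. *Assume the hypotheses of Theorem 3.2. If $g$ is locally bounded, then $G$ is locally Lipschitz. If $g$ is continuous at $x_0$, then $G$ is Fréchet differentiable at $x_0$ and $\nabla G(x_0)=g(x_0)$. In the latter case:*

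(a) *if $g(x_0)\ne0$, then $G(x_0-sg(x_0))<G(x_0)-\frac s2\|g(x_0)\|^2$ for all small $s>0$;*

(b) *if $x_0$ is a local minimum point of $G$, then $\nabla J(x_0,q(x_0))=0$.*

*Proof.* Apply (1.2) to $[a,b]$ and to $[b,a]$. For any $e\in X$ we obtain
$$|G(b)-G(a)-\langle e,b-a\rangle|\le\|b-a\|\sup_{x\in[a,b]}\|g(x)-e\| . \tag{3.9}$$
All the assertions follow by taking $e=0$ or $e=g(x_0)$. ∎

## 4 The Min-Equilibrium Algorithm and Its Convergence

In this section *$q$ is admissible, and $G$ and $g$ are continuous on $U$.* The continuity assumption holds if $q$ is continuous. It also allows $q$ to jump between equilibria with the same value and the same $x$-gradient.

### 4.1 The flow chart

This is the outer iteration of [23], with zero stopping tolerance.

**Step 1:** Choose $\lambda>0$ and $x_0\in U$. Set $n=0$.

**Step 2:** Evaluate $u_n=(x_n,q(x_n))$ and $d_n=g(x_n)$. Stop if $d_n=0$.

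**Step 3:** Let $s_n$ be the largest $s=\lambda2^{-j}$, $j\in\mathbb N$, such that $2^j>\|d_n\|$, $x_n-sd_n\in U$ and
$$G(x_n-sd_n)\le G(x_n)-\tfrac s2\|d_n\|^2 .$$

**Step 4:** Set $x_{n+1}=x_n-s_nd_n$, increase $n$ by one and return to Step 2.

### 4.2 Convergence results

Once (3.9) is available, standard arguments for descent methods apply. In particular, the length estimate in Theorem 4.2 follows Absil, Mahony and Andrews [1].

LEMMA 4.1. *If $\bar x\in U$ and $g(\bar x)\ne0$, then the stepsize in Step 3 exists and is bounded away from zero on a neighborhood of $\bar x$.*

*Proof.* Choose a ball of radius $2r$ about $\bar x$ in $U$ on which $\|g-g(\bar x)\|\le\|g(\bar x)\|/5$. For $x,x'$ in this ball, $\|g(x')-g(x)\|\le\|g(x)\|/2$. If $\|x-\bar x\|<r$, then (3.9) with $e=g(x)$ shows that every $s\le r/(2\|g(\bar x)\|)$ gives the required decrease. So one $j$ meets the conditions of Step 3 for all these $x$. ∎

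If the algorithm stops, it has found a critical point of $J$. Otherwise we make the following assumption.

**(H)** The iterates lie in a set $F\subset U$ that is closed in $X$, and $c=\lim G(x_n)>-\infty$. Every sequence in the graph of $q|_F$ on which $J$ is bounded and $\nabla J\to0$ has a convergent subsequence.

For example, (H) holds if $U=X$, $G$ is bounded below and $J$ satisfies the Palais–Smale condition. Put $K_c=\{x\in F:g(x)=0,\ G(x)=c\}$.

THEOREM 4.1. *Under (H), the set $K_c$ is nonempty and compact, and*
$$\operatorname{dist}(x_n,K_c)\to0,\qquad\nabla J(u_n)\to0 .$$
*The cluster points of $\{x_n\}$ form a connected subset of $K_c$. In particular, $\{x_n\}$ converges if $K_c$ is totally disconnected.*

*Proof.* Put $\ell_n=\|x_{n+1}-x_n\|$. By Step 3,
$$G(x_n)-G(x_{n+1})\ge\tfrac12\ell_n\|d_n\| . \tag{4.1}$$
Thus $\sum\ell_n\|d_n\|<\infty$, and $\ell_n^2\le\lambda\ell_n\|d_n\|\to0$.

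Suppose $\liminf\|d_n\|>0$. Then $\sum\ell_n<\infty$, so $x_n\to\bar x\in F$ with $g(\bar x)\neq0$. Lemma 4.1 contradicts $\ell_n\to0$. Hence $\liminf\|d_n\|=0$. By (H), a subsequence converges to a point of $K_c$, and $K_c$ is compact.

Let $r_n=\operatorname{dist}(x_n,K_c)$ and $\varepsilon>0$. By (H), $\|d_n\|$ is bounded away from zero on $\{n:r_n\ge\varepsilon\}$. So the sum of $\ell_n$ over this set is finite. Choose $n_0$ such that $r_{n_0}<\varepsilon$, the tail of this sum from $n_0$ is less than $\varepsilon$, and $\ell_n<\varepsilon$ for $n\ge n_0$. For $n\ge n_0$ let $j\le n$ be the last index with $r_j<\varepsilon$. Then
$$r_n\le r_j+\sum_{j\le i<n}\ell_i<3\varepsilon .$$
Therefore $r_n\to0$. Compactness of $K_c$ and continuity of $g$ give $\nabla J(u_n)=(d_n,0)\to0$. Finally, a relatively compact sequence whose steps tend to zero has a connected set of cluster points. ∎

The trap in [23, Theorem 4.3] keeps the iterates in a closed subset of the trap on which $G$ is bounded below. Its hypothesis on critical levels then identifies $c$. Thus, for admissible selections, Theorem 4.1 contains that result and needs neither hypothesis. In general the limit points are critical, but need not be minima.

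THEOREM 4.2. *Assume (H). Suppose that near each cluster point of $\{u_n\}$ a Łojasiewicz inequality*
$$|J(u)-c|^\theta\le C\|\nabla J(u)\| \tag{4.2}$$
*holds for some $C>0$ and $\theta\in(0,1)$. Then $\sum\|x_{n+1}-x_n\|<\infty$ and $x_n\to x^*\in K_c$. Moreover, for some $\theta\in(0,1)$,*
$$\|x_n-x^*\|=O\big((G(x_n)-c)^{1-\theta}\big). \tag{4.3}$$

*Proof.* By Theorem 4.1 and (H), $\{u_n\}$ is relatively compact. Cover its cluster set by finitely many neighborhoods on which (4.2) holds, and take the largest $C$ and $\theta$. With $e_n=G(x_n)-c>0$, we get $e_n^\theta\le C\|d_n\|$ for large $n$. By concavity and (4.1),
$$e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge(1-\theta)e_n^{-\theta}(e_n-e_{n+1})\ge\frac{1-\theta}{2C}\,\ell_n .$$
Summation proves the assertions. ∎

Inequality (4.2) holds near a critical point $u$ at level $c$ if $J$ is analytic and $J''(u)$ is Fredholm [9]. In finite dimensions we also obtain a rate, without any modulus of continuity for $q$.

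THEOREM 4.3. *Let $X$ and $Y$ be finite-dimensional, let $J$ be real analytic, and let $q$ be any continuous $y$-equilibrium selection on $U$. If the algorithm does not stop and its iterates stay in a compact subset of $U$, then $u_n$ converges to a critical point $(x^*,q(x^*))$ of $J$, and $\|x_n-x^*\|=O(n^{-\nu})$ for some $\nu>0$.*

*Proof.* The selection is admissible by (A3), and (H) holds by compactness. So Theorem 4.2 gives convergence.

Take closed balls $B\subset U$ about $x^*$ and $B'\supset q(B)$. The set
$$\{(x,J(x,y)):\ x\in B,\ y\in B',\ J'_y(x,y)=0\}$$
is globally subanalytic. Its fibers are finite, since an analytic function has finitely many critical values on a compact set. By cell decomposition [8], $B$ is a finite union of connected cells, over each of which this set consists of finitely many disjoint continuous graphs. Being continuous, $G$ follows one graph on each cell.

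Hence $G|_B$ is globally subanalytic. So is $g=\nabla G$ on a smaller closed ball. A continuous subanalytic map on a compact set is Hölder [8], say with exponent $\alpha\in(0,1]$.

By (3.9), $s_n\ge a_1\|d_n\|^{1/\alpha-1}$ for large $n$ and some $a_1>0$. Step 3 and (4.2) then give $e_n-e_{n+1}\ge a_2e_n^{1+1/\alpha}$ with $a_2>0$. Therefore $e_{n+1}^{-1/\alpha}-e_n^{-1/\alpha}\ge a_2/\alpha$, and $e_n=O(n^{-\alpha})$. Now apply (4.3). ∎

## 5 Sharpness of the Smoothness Conditions

Whitney [21] constructed functions that are not constant on an arc of critical points. We use the Hölder version of his example, obtained as in Norton [16] and Hajłasz [10]. The example in part (b) below is in the spirit of Kupka [11].

THEOREM 5.1. *In each of the following cases, with $X=U=\mathbb R$, there are $J$ and a continuous $y$-equilibrium selection $q$ such that (1.2) fails and $G$ has a strict local minimum at a point where $g\ne0$.*

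(a) *$Y=\mathbb R^m$ with $m\ge2$, $J\in C^{m-1,\alpha}_{\rm loc}$ for any prescribed $\alpha\in(0,1)$, and $J$ satisfies the Palais–Smale condition.*

(b) *$Y$ is an infinite-dimensional separable Hilbert space and $J$ is a continuous cubic polynomial.*

*Proof.* In both cases we first find a function $f$ and a continuous path $\gamma:[0,1]\to Y$ with
$$f(\gamma(s))=s,\qquad\nabla f(\gamma(s))=0. \tag{5.1}$$

(a) Let $r=m-1+\alpha\in(1,m)$. By Assouad [3, Proposition 4.4], there is $\gamma:[0,1]\to\mathbb R^m$ with $|\gamma(s)-\gamma(s')|$ comparable to $|s-s'|^{1/r}$. Thus $|s-s'|\le C|\gamma(s)-\gamma(s')|^r$. By Whitney's extension theorem [20, Chapter VI], the function $\gamma(s)\mapsto s$ has a $C^{m-1,\alpha}$ extension $f$ whose derivatives of orders $1,\dots,m-1$ vanish on the arc. Modify $f$ away from the arc so that $f(y)=|y|^2$ for large $|y|$.

(b) Let $Y=H^{1/4}(\mathbb R)$, which embeds in $L^2\cap L^4$ and hence in $L^3$. Put
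$$f(y)=\int_{\mathbb R}(3y^2-2y^3),\qquad\gamma(s)=\mathbf 1_{[0,s]}.$$
The Fourier transform of $\gamma(s)-\gamma(s')$ is bounded by $\min\{|s-s'|,2/|\xi|\}$. So $\gamma$ is continuous in $Y$ by dominated convergence. Since $f'(y)h=6\int y(1-y)h$, (5.1) holds.

Now let $\tau:\mathbb R\to[0,1]$ be continuous, equal to $0$ outside $(0.5,1)$, equal to $1$ on $[0.6,0.9]$, and affine on the two remaining intervals. Set
$$J(x,y)=\tfrac12x^2+f(y),\qquad q(x)=\gamma(\tau(x)).$$
Then $G(x)=\frac12x^2+\tau(x)$ and $g(x)=x$. Inequality (1.2) fails for $a=1$, $b=0.9$. The point $x=1$ is a strict local minimum of $G$, and $g(1)=1$. In case (a), every sequence with $\nabla J\to0$ is bounded, so the Palais–Smale condition holds. ∎

Thus the order of smoothness cannot be lowered in the Hölder scale, either in (A3) for $m\ge2$ or in (A2) for $m\ge3$. The Fredholm assumption in (A2) cannot be dropped, even for polynomials.

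Finally, example (a) meets the trap conditions of [23, Theorem 4.3] with $V_1=(-10,10)$, $V_2=(1,\frac32)$, $d=1$ and $K_c=\{0\}$. We have $G<\frac98$ on $V_2$ and $G\ge1.18$ on $[0.6,0.9]$. If $\lambda\le0.3$, each step is shorter than $0.3$ and decreases $G$. From any $x_0\in V_2$, the algorithm therefore either finds no stepsize or remains in $x>0.9$. So the convergence theorem, too, needs a hypothesis beyond continuity of the equilibrium selection.
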